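\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rb}{\mathrm{B}}
\newcommand{\rs}{\mathrm{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{Multiple Randomization Designs:\\ A Short Proof of the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marketplace experiments often randomize buyers and sellers separately and record an outcome for every pair. Inference for these designs rests on a finite population central limit theorem of Masoero et al., which bounds the error of the normal approximation by $C\Delta^{1/3}\log(C/\Delta)$ for an explicit parameter $\Delta$. We give a proof of about two pages that invokes no other limit theorem and no concentration inequality. It applies one elementary inequality to the buyers and then to the sellers, and adds the results. Under the original assumptions the argument yields the stronger bound $9\Delta$, which is optimal up to the constant.
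\end{abstract}

\section{Introduction}\label{sec:intro}

Design-based inference treats potential outcomes as fixed and draws all of its randomness from the assignment. With one population of units, its confidence intervals are justified by central limit theorems (CLTs) for sampling without replacement \citep{hajek,liding}. Marketplaces have at least two populations, such as buyers and sellers. A Simple Multiple Randomization Design (SMRD) randomizes each of them separately, which makes it possible to measure spillovers \citep{bajari,johari}. The resulting estimators are bilinear in two random samples, so the classical theorems do not apply directly.

The main inferential result of \citet{masoero} is a quantitative CLT for these estimators. Their proof conditions on the sellers and applies a Berry--Esseen theorem of \citet{shiding} to the buyers. It then controls the random conditional variance with the permutation inequality of \citet{talagrand}, applies a second normal approximation to the conditional mean, and merges the two approximations through a case analysis.

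This paper gives a direct proof, which (i) uses only one-variable calculus, the symmetry of random sampling and the Cauchy--Schwarz inequality, (ii) replaces the bound $C\Delta^{1/3}\log(C/\Delta)$ by the optimal-order bound $9\Delta$, and (iii) carries over to any number of populations.

Two recent papers have already simplified the theory. \citet[Theorem 3.3]{sudijono} also condition on the sellers, but work in Wasserstein distance, using the finite population CLT of \citet{goldstein07} together with concentration of measure. The closest work is that of \citet[Theorem 1]{tian}. They use the decomposition of \citet{hoeffding} into a buyer term, a seller term and an interaction, show that the interaction is negligible, and apply the stratified permutation CLT of \citet{tuvaandorj} to what remains. That theorem is a limit statement without a rate. Its proof can be made quantitative by importing a finite population Berry--Esseen bound \citep{hoglund} and discarding the interaction with Chebyshev's inequality, a step that costs an error of order $\Delta^{2/3}$. Both papers also treat sparse regimes that lie outside the theorem considered here.

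Each of these routes reduces the problem to a permutation CLT that is proved elsewhere. We start from the same three-term decomposition, which \citet{masoero} used to compute variances, but we never approximate its terms separately. Our observation is that a one-population argument, short enough to give in full, tolerates the interaction at the price of one use of Cauchy--Schwarz. No reduction is then needed.

The tools belong to the method of \citet{stein}. Our coupling is a pared-down form of the zero bias construction for simple random sampling \citep{goldsteinreinert,goldstein07}. \citet{goldstein05} showed that bounded couplings of this kind give Berry--Esseen bounds without any analysis of conditional variances, and our way of shifting the threshold follows \citet[Theorem 5.1]{cgs}. Remainder terms have been carried inside Stein's equation before, for instance by \citet{chenshao} for nonlinear statistics and by \citet{wiroonsri} for approximate zero bias couplings. We borrow these ideas, but prove every fact that we use.

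\section{Experiments in Marketplaces: Design and Interference}\label{sec:design}

The setting is that of \citet{masoero}. There are $I$ buyers, indexed by $i\in[I]:=\{1,\dots,I\}$, and $J$ sellers, indexed by $j\in[J]$. Fix positive integers with $I_0+I_1=I$ and $J_0+J_1=J$.

\begin{definition}[Simple Multiple Randomization Design]
An SMRD selects a uniformly random set of $I_1$ buyers and, independently, a uniformly random set of $J_1$ sellers. With $W_i^\rb,W_j^\rs\in\{0,1\}$ denoting the selection indicators, pair $(i,j)$ is treated when $W_i^\rb W_j^\rs=1$.
\end{definition}

\begin{assumption}[Local Interference]\label{ass:local}
The outcome of pair $(i,j)$ is a fixed function of its own treatment, the fraction of treated pairs involving buyer $i$, and the fraction of treated pairs involving seller $j$.
\end{assumption}

In an SMRD these three quantities are $W_i^\rb W_j^\rs$, $W_i^\rb J_1/J$ and $W_j^\rs I_1/I$. They are determined by the \emph{type} $(W_i^\rb,W_j^\rs)$ of the pair. Each pair therefore has four potential outcomes $y_{ij}(u,v)$, with $u,v\in\{0,1\}$. The types $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ are called cc, ib, is and tr by \citet{masoero}.

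\section{Inference for SMRDs}\label{sec:inference}

We first define the estimators and then state the theorem. Its proof is in Appendix~\ref{app:proof}.

\subsection{Causal Estimands and Their Estimators}

For each type, the population mean and its observed counterpart are
\[
\bar y_{uv}:=\frac1{IJ}\sum_{i,j}y_{ij}(u,v),
\qquad
\widehat Y_{uv}:=\sum_{i,j}y_{ij}(u,v)\,
\frac{\one\{W_i^\rb=u\}}{I_u}\,\frac{\one\{W_j^\rs=v\}}{J_v}.
\]
Given $\beta=(\beta_{uv})\in\R^4$, put
\[
\tau:=\sum_{u,v}\beta_{uv}\,\bar y_{uv},\qquad
\hat\tau:=\sum_{u,v}\beta_{uv}\,\widehat Y_{uv},\qquad
\sigma^2:=\Var(\hat\tau).
\]
Total, direct and spillover effects all have this form. We assume $\sigma>0$ throughout.

\subsection{Finite Population Central Limit Theorem}

\begin{assumption}[Regularity]\label{ass:reg}
For all $u,v\in\{0,1\}$: (a) balance, $I/I_u\le C_1$ and $J/J_v\le C_1$; and (b) boundedness, $|y_{ij}(u,v)|\le C_2$ for every pair $(i,j)$.
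\end{assumption}

Let $\Phi$ be the standard normal distribution function, let $n_*:=\min\{I_0,I_1,J_0,J_1\}$, and define
\[
\eps:=\frac{C_2\|\beta\|_1}{n_*\,\sigma},
\qquad
\Delta:=\frac{C_1^2C_2\|\beta\|_2\,(I^{-1}+J^{-1})}{\sigma}.
\]
The second quantity is the parameter used by \citet{masoero}.

\begin{theorem}\label{thm:clt}
In an SMRD satisfying Assumptions \ref{ass:local} and \ref{ass:reg},
\begin{equation}\label{eq:main}
\sup_{t\in\R}\left|\Prob\left\{\frac{\hat\tau-\tau}{\sigma}\le t\right\}-\Phi(t)\right|
\;\le\;9\eps\;\le\;9\Delta .
\end{equation}
\end{theorem}

\begin{remark}[Recovering the original bound]
Under the same assumptions, Theorem 4.8 of \citet{masoero} bounds the left side of \eqref{eq:main} by $C\Delta^{1/3}\log(C/\Delta)$ for a universal $C$. This expression is negative for $\Delta>C$, so the statement must be read with $\Delta$ bounded, as it is in their proof. Theorem~\ref{thm:clt} implies it for any $C\ge9$ and all $\Delta\le C/e$, since in that range
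\[
\min\{1,9\Delta\}\le C\Delta^{1/3}\le C\Delta^{1/3}\log(C/\Delta).
\]
When $C_1,C_2,\beta$ are fixed, $I\asymp J$ and $\sigma\asymp I^{-1/2}$, the rate improves from $I^{-1/6}\log I$ to $I^{-1/2}$.
\end{remark}

The proof has three steps. Write $T=(\hat\tau-\tau)/\sigma$. Stein's test function $f$ converts the problem into a comparison of $\E[Tf(T)]$ with the values of $f'$ near $T$ (Appendix~\ref{app:test}). For a single population, exchanging one selected unit with one unselected unit gives such a comparison (Appendix~\ref{app:one}). Adding the comparisons for buyers and for sellers gives the one for $T$ (Appendix~\ref{app:two}). It then remains only to bound two constants (Appendix~\ref{app:final}).

\section{Sharpness of the Rate}\label{sec:sharp}

An exactly computable example shows that \eqref{eq:main} has the right order. Take an even $n\ge8$ and $I_0=I_1=J_0=J_1=n$. Let $\hat\tau=\widehat Y_{11}$, and let $y_{ij}(u,v)=\one\{i\le n\}$ for every type, so that $C_1=2$ and $C_2=1$. Then $n\hat\tau$ is hypergeometric with mean $n/2$ and variance $n^2/\{4(2n-1)\}$. Consequently
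\[
\eps=\frac{2\sqrt{2n-1}}{n}\le1,\qquad \Delta=4\eps,
\]
and both tend to zero as $n$ grows. The statistic $T$ takes its values in $\eps\mathbb Z$, so its distribution function is constant on $[0,\eps)$. The left side of \eqref{eq:main} is therefore at least
\[
\frac{\Phi(\eps)-\Phi(0)}2\ge\frac{\eps\,\Phi'(1)}2\ge\frac\eps9=\frac{\Delta}{36}.
\]

\section{Extensions and future work}\label{sec:ext}

The proof handles the populations one at a time, so it also covers experiments on triples or longer tuples, such as customers, restaurants and drivers. Remark~\ref{rem:K} gives the details.

Proposition~\ref{prop:two} depends on the outcomes only through the largest effect of one exchange and the share of variance due to the interaction. For particular outcome arrays, these can be much smaller than Assumption~\ref{ass:reg} suggests. If the interaction carries a fixed share of the variance, however, then $\Delta$ is bounded away from zero, and neither our bound nor the original one gives asymptotic normality. \citet{sudijono} and \citet{tian} obtain CLTs in that regime under other conditions. We do not know an equally short argument there.

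\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}\textsc{\large Appendix}\end{center}

\section{Proof of Theorem \ref{thm:clt}}\label{app:proof}

\paragraph{Notation.}
We write $\varphi=\Phi'$, $\kappa=\sqrt{\pi/2}<1.26$, and $\sd$ for standard deviation. A \emph{swap} exchanges one selected unit with one unselected unit of the same population.

\subsection{Step 1: the test function}\label{app:test}

Fix $t\in\R$ and $\delta\ge0$. The function
\[
f(x):=\frac{\Phi(\min\{x,t\})\,\bigl[1-\Phi(\max\{x,t\})\bigr]}{\varphi(x)}
\]
is continuous, and differentiating on either side of $t$ gives Stein's equation
\begin{equation}\label{eq:stein}
f'(x)=xf(x)+\one\{x\le t\}-\Phi(t).
\end{equation}
We use \eqref{eq:stein} to define $f'(t)$, and we put
\[
g(x):=\sup_{|z-x|\le\delta}f'(z).
\]
The bounds on $f$ and $f'$ below are classical \citep[Lemma 2.3]{cgs}.

\begin{lemma}\label{lem:test}
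We have $0\le f\le\kappa$ and $|f'|\le1$, hence $|g|\le 1$. Moreover,
\begin{equation}\label{eq:g}
g(x)\le xf(x)+\delta(\kappa+|x|)+\one\{x\le t+\delta\}-\Phi(t).
\end{equation}
\end{lemma}

\begin{proof}
By monotonicity of $\Phi$,
\[
0\le f(x)\le\frac{\Phi(x)[1-\Phi(x)]}{\varphi(x)}
=\Phi(|x|)\int_0^\infty e^{-|x|s-s^2/2}\,ds .
\]
The integral is at most $\min\{\kappa,1/|x|\}$. Thus $f\le\kappa$ and $\Phi(x)-1\le xf(x)\le\Phi(x)$. Substituting the latter in \eqref{eq:stein}, separately for $x\le t$ and $x>t$, gives $|f'|\le1$. Finally, if $|z-x|\le\delta$, then $\one\{z\le t\}\le\one\{x\le t+\delta\}$ and
\[
zf(z)-xf(x)=(z-x)f(z)+x[f(z)-f(x)]\le\delta(\kappa+|x|).
\]
Evaluating \eqref{eq:stein} at $z$ now gives \eqref{eq:g}.
\end{proof}

\subsection{Step 2: one population}\label{app:one}

Let $S$ be a uniformly random $m$-element subset of $[n]$, with $0<m<n$. Put $W_i=\one\{i\in S\}$ and $D_i=W_i-m/n$. Since $D_i=n^{-1}\sum_k(W_i-W_k)$, every $a\in\R^n$ satisfies
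\[
a^\top D=\frac1n\sum_{i<k}(a_i-a_k)(W_i-W_k).
\]
The difference $W_i-W_k$ takes each of the values $1$ and $-1$ with probability $m(n-m)/\{n(n-1)\}$. Given these values, $S$ is distributed as $U_{ik}\cup\{i\}$ and $U_{ik}\cup\{k\}$ respectively, where $U_{ik}$ is a uniformly random $(m-1)$-element subset of $[n]\setminus\{i,k\}$. Hence, for any real function $h$ of the sample,
\begin{equation}\label{eq:cov}
\E\bigl[(a^\top D)\,h(S)\bigr]
=c\sum_{i<k}(a_i-a_k)\,\E\bigl[h(U_{ik}\cup\{i\})-h(U_{ik}\cup\{k\})\bigr],
\end{equation}
where $c:=m(n-m)/\{n^2(n-1)\}$. The choice $h(S)=a^\top D$ gives
\begin{equation}\label{eq:var}
\Var(a^\top D)=c\sum_{i<k}(a_i-a_k)^2\le cn\sum_ia_i^2\le\frac{\min\{m,n-m\}}{n}\sum_ia_i^2 .
\end{equation}

The next lemma is the core of the proof. The vector $r$ will carry the interaction with the other population.

\begin{lemma}\label{lem:one}
Let $T=x_0+(a+r)^\top D$, where $x_0\in\R$ and $a,r\in\R^n$ are fixed. If no swap changes $T$ by more than $\delta$, then
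\[
\E\bigl[(a^\top D)f(T)\bigr]\le\Var(a^\top D)\,\E[g(T)]+\sd(a^\top D)\,\sd(r^\top D).
\]
\end{lemma}

\begin{proof}
Fix $i<k$, and construct $U_{ik}$ from $S$ as follows. Start from $S\setminus\{i,k\}$. If both $i$ and $k$ were in $S$, add a uniformly chosen element of $[n]\setminus S$. If neither was, delete a uniformly chosen element. The result has $m-1$ elements, and its law is invariant under permutations of $[n]\setminus\{i,k\}$, so it is uniform.

In every case, each of $U_{ik}\cup\{i\}$ and $U_{ik}\cup\{k\}$ is at most one swap away from $S$. The values $T'$ and $T''$ of the statistic at these two sets therefore lie in $[T-\delta,T+\delta]$. Also $T'-T''=(a_i-a_k)+(r_i-r_k)$, and
\[
f(T')-f(T'')=(T'-T'')\,Q,\qquad Q:=\int_0^1f'\bigl(sT'+(1-s)T''\bigr)\,ds .
\]
Since $Q\le g(T)$ and $|Q|\le1$,
\[
(a_i-a_k)\,[f(T')-f(T'')]\le(a_i-a_k)^2\,g(T)+|a_i-a_k|\,|r_i-r_k| .
\]
Take expectations, multiply by $c$, and sum over $i<k$. By \eqref{eq:cov}, the left side becomes $\E[(a^\top D)f(T)]$. By the equality in \eqref{eq:var} and Cauchy--Schwarz, the right side is at most the stated bound.
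\end{proof}

\subsection{Step 3: adding the two populations}\label{app:two}

Define the centered assignments $D_i^\rb=W_i^\rb-I_1/I$ and $D_j^\rs=W_j^\rs-J_1/J$.

\begin{proposition}\label{prop:two}
For fixed $a\in\R^I$, $b\in\R^J$ and $M\in\R^{I\times J}$, let
\[
T=L_\rb+L_\rs+R,\qquad L_\rb=a^\top D^\rb,\quad L_\rs=b^\top D^\rs,\quad R=(D^\rb)^\top MD^\rs .
\]
Suppose that $\Var(T)=1$ and that no swap of buyers or of sellers changes $T$ by more than $\delta$. Then, with $\rho:=\sd(R)$,
\[
\sup_{s\in\R}|\Prob\{T\le s\}-\Phi(s)|\le3(\delta+\rho).
\]
\end{proposition}

\begin{proof}
The vectors $D^\rb$ and $D^\rs$ are independent and centered, so $L_\rb,L_\rs,R$ are centered and uncorrelated. With $\ell_\rb=\sd(L_\rb)$ and $\ell_\rs=\sd(L_\rs)$, this gives $\ell_\rb^2+\ell_\rs^2+\rho^2=1$.

Condition on $D^\rs$ and apply Lemma~\ref{lem:one} to the buyers, with $x_0=L_\rs$ and $r=MD^\rs$. Averaging over $D^\rs$ and using $\E\sqrt{\E[R^2\mid D^\rs]}\le\rho$ gives the first inequality below. The second follows by exchanging the roles of the populations, and the third from $|f|\le\kappa$:
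\begin{align*}
\E[L_\rb f(T)]&\le\ell_\rb^2\,\E[g(T)]+\ell_\rb\,\rho,\\
\E[L_\rs f(T)]&\le\ell_\rs^2\,\E[g(T)]+\ell_\rs\,\rho,\\
\E[Rf(T)]&\le\kappa\rho .
\end{align*}
Add these. Since $|g|\le1$ and $\rho+\ell_\rb+\ell_\rs+\kappa\le\sqrt3+\kappa<3$,
\begin{equation}\label{eq:sum}
\E[Tf(T)]\le(1-\rho^2)\,\E[g(T)]+(\ell_\rb+\ell_\rs+\kappa)\rho\le\E[g(T)]+3\rho .
\end{equation}
Now bound $g(T)$ by \eqref{eq:g} and use $\E|T|\le1$. The term $\E[Tf(T)]$ cancels, leaving
\[
\Phi(t)-\Prob\{T\le t+\delta\}\le(\kappa+1)\delta+3\rho .
\]
Here $t$ is arbitrary. Take $t=s-\delta$ and note that $\Phi(s)-\Phi(s-\delta)\le0.4\,\delta$. Then
\[
\Phi(s)-\Prob\{T\le s\}\le3(\delta+\rho)\qquad\text{for all }s\in\R.
\]
The statistic $-T$ satisfies the same hypotheses. Applying the last display to it gives $\Prob\{T<z\}-\Phi(z)\le3(\delta+\rho)$ for all $z$, and letting $z\downarrow s$ completes the proof.
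\end{proof}

\subsection{Final result}\label{app:final}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
In the definition of $\widehat Y_{uv}$, substitute
\[
\frac{\one\{W_i^\rb=u\}}{I_u}=\frac1I+\frac{(2u-1)D_i^\rb}{I_u},
\qquad
\frac{\one\{W_j^\rs=v\}}{J_v}=\frac1J+\frac{(2v-1)D_j^\rs}{J_v},
\]
and expand. The constant term of $\hat\tau$ is $\tau$. Hence $T=(\hat\tau-\tau)/\sigma$ has the form required by Proposition~\ref{prop:two}, with
\[
M_{ij}=\frac1\sigma\sum_{u,v}\frac{(2u-1)(2v-1)\,\beta_{uv}\,y_{ij}(u,v)}{I_uJ_v},
\qquad
|M_{ij}|\le\frac{C_2\|\beta\|_1}{\sigma I_*J_*},
\]
where $I_*=\min\{I_0,I_1\}$ and $J_*=\min\{J_0,J_1\}$. Applying \eqref{eq:var} first to the buyers, given $D^\rs$, and then to the sellers,
\[
\rho^2\le\frac{I_*}I\sum_i\E\bigl[(MD^\rs)_i^2\bigr]
\le\frac{I_*J_*}{IJ}\sum_{i,j}M_{ij}^2
\le\frac{C_2^2\|\beta\|_1^2}{\sigma^2I_*J_*}\le\eps^2 .
\]
Next, $\widehat Y_{uv}$ is the mean of an $I_u\times J_v$ block of numbers in $[-C_2,C_2]$. A swap replaces one row or one column of this block, and so moves the mean by at most $2C_2/n_*$. We may thus take $\delta=2\eps$, and Proposition~\ref{prop:two} gives the bound $9\eps$.

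Finally, $\|\beta\|_1\le2\|\beta\|_2$, and balance gives $1/n_*\le C_1(I^{-1}+J^{-1})$ and $C_1\ge I/I_*\ge2$. Therefore $\eps\le2\Delta/C_1\le\Delta$.
\end{proof}

\begin{remark}[More than two populations]\label{rem:K}
Suppose that $K$ populations are randomized independently in the same way, and that each $K$-tuple has $2^K$ potential outcomes, indexed by type and bounded by $C_2$. Define $T$ and $\eps$ as before, with $\beta\in\R^{2^K}$ and $n_*$ the smallest of the $2K$ group sizes. The expansion above becomes $T=\sum_{\emptyset\ne P\subseteq[K]}T_P$, where $T_P$ is multilinear in the centered assignments of the populations in $P$. These terms are uncorrelated. Using \eqref{eq:var} once for each population in $P$ gives $\Var(T_P)\le\eps^2n_*^{2-|P|}$, so $R=\sum_{|P|\ge2}T_P$ has $\rho\le2^{K/2}\eps$. As before, $\delta=2\eps$.

Apply Lemma~\ref{lem:one} to each population $p$, given all the others. The role of $r^\top D$ is played by the sum of those terms of $R$ with $p\in P$, whose standard deviation is at most $\rho$. Adding the $K$ inequalities and the bound on $\E[Rf(T)]$ gives \eqref{eq:sum} with $\sqrt{K+1}+\kappa$ in place of $3$. The rest of the argument is unchanged, and yields
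\[
\sup_{s\in\R}|\Prob\{T\le s\}-\Phi(s)|\le\bigl\{6+2^{K/2}(\sqrt{K+1}+\kappa)\bigr\}\,\eps .
\]
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bajari et al.(2023)]{bajari}
P.~Bajari, B.~Burdick, G.~W. Imbens, L.~Masoero, J.~McQueen, T.~S. Richardson and I.~M. Rosen.
Experimental design in marketplaces. \emph{Statistical Science}, 38:458--476, 2023.

\bibitem[Chen et al.(2011)]{cgs}
L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao.
\emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[Chen and Shao(2007)]{chenshao}
L.~H.~Y. Chen and Q.-M. Shao.
Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli}, 13:581--599, 2007.

\bibitem[Goldstein(2005)]{goldstein05}
L.~Goldstein.
Berry--Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing. \emph{Journal of Applied Probability}, 42:661--683, 2005.

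\bibitem[Goldstein(2007)]{goldstein07}
L.~Goldstein.
$L^1$ bounds in normal approximation. \emph{Annals of Probability}, 35:1888--1930, 2007.

\bibitem[Goldstein and Reinert(1997)]{goldsteinreinert}
L.~Goldstein and G.~Reinert.
Stein's method and the zero bias transformation with application to simple random sampling. \emph{Annals of Applied Probability}, 7:935--952, 1997.

\bibitem[H\'ajek(1960)]{hajek}
J.~H\'ajek.
Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5:361--374, 1960.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[H\"oglund(1978)]{hoglund}
T.~H\"oglund.
Sampling from a finite population: a remainder term estimate. \emph{Scandinavian Journal of Statistics}, 5:69--71, 1978.

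\bibitem[Johari et al.(2022)]{johari}
R.~Johari, H.~Li, I.~Liskovich and G.~Y. Weintraub.
Experimental design in two-sided platforms: an analysis of bias. \emph{Management Science}, 68:7069--7089, 2022.

\bibitem[Li and Ding(2017)]{liding}
X.~Li and P.~Ding.
General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association}, 112:1759--1769, 2017.

\bibitem[Masoero et al.(2021)]{masoero}
L.~Masoero, S.~Vijaykumar, T.~S. Richardson, J.~McQueen, I.~Rosen, B.~Burdick, P.~Bajari and G.~Imbens.
Multiple randomization designs: estimation and inference with interference. arXiv:2112.13495, first posted 2021. We follow the revision in which the CLT is Theorem 4.8, proved in Appendix B.

\bibitem[Shi and Ding(2022)]{shiding}
L.~Shi and P.~Ding.
Berry--Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345, 2022.

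\bibitem[Stein(1972)]{stein}
C.~Stein.
A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, volume 2, pages 583--602, 1972.

\bibitem[Sudijono et al.(2026)]{sudijono}
T.~Sudijono, L.~Lei, L.~Masoero, S.~Vijaykumar, G.~Imbens and J.~McQueen.
Regression adjustments for double randomization in two-sided marketplaces. arXiv:2603.19480, 2026.

\bibitem[Talagrand(1995)]{talagrand}
M.~Talagrand.
Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81:73--205, 1995.

\bibitem[Tian et al.(2026)]{tian}
P.~Tian, J.~Liu, L.~Shi and P.~Ding.
Causal inference in two-sided randomization designs: factorial regression, two-way clustering, and covariate adjustment. arXiv:2609.22761, 2026.

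\bibitem[Tuvaandorj(2024)]{tuvaandorj}
P.~Tuvaandorj.
A combinatorial central limit theorem for stratified randomization. arXiv:2402.14764, 2024.

\bibitem[Wiroonsri(2017)]{wiroonsri}
N.~Wiroonsri.
Stein's method using approximate zero bias couplings with applications to combinatorial central limit theorems under the Ewens distribution. arXiv:1707.03546, 2017.

\end{thebibliography}

\end{document}
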